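# Unavoidable Ambiguity in Graphical Inference for Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries to a qualitative probabilistic network (QPN) can be answered by reversing links and reducing nodes. Wellman showed that both operations can lose information, gave sufficient conditions for the loss to make an answer ambiguous, and asked whether a least ambiguous sequence of operations exists and can be found efficiently. This paper answers these questions for qualitative influences among chance variables. For each conditioning variable, the strongest sign that any sequence can derive is the sign sum over free paths, unless one of three graphical obstructions is present, in which case it is ambiguous. A sequence attaining this sign can be found in polynomial time. A single sequence that is best for all conditioning variables at once exists when the network is singly connected, but not in general. Deciding whether one exists is NP-hard.

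## 1 Qualitative Probabilistic Networks

A qualitative probabilistic network [11] records only the direction in which each variable affects its successors. New relations are derived with signed versions of Shachter's operations [9], link reversal and node reduction. Wellman's information-loss theorems [12, Theorems 6.1 and 6.2] describe when one such operation admits distributions that were previously excluded. They leave open whether the loss must reach the answer to a query, or whether another order of operations avoids it. Wellman bounded the best attainable answer and noted that his bounds are not sharp. He asked whether a best sequence always exists, whether it can be computed efficiently, and whether the problem is easier for one conditioning variable or for singly connected networks.

Later work turned mainly to the sign propagation of Druzdzel and Henrion [4] and its refinements [8, 10]. These methods leave the graph unchanged and do not determine what transformations can derive. For the unsigned problem, Peña [7], correcting algorithms of Matzkevich and Abramson, showed how reversals can reach the minimal independence map for a given node order. That result separates zero from nonzero influences, but not definite signs from ambiguous ones. To my knowledge, the signed questions have remained open.

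Theorem 4.1 below replaces the bounds by an exact criterion, with a polynomial algorithm for each conditioning variable. Sections 5 and 6 consider what one sequence can achieve for all of them together. Proofs are in Appendix A.

## 2 Operations and Queries

Here a QPN is a directed acyclic graph of chance nodes whose links $a\to b$ carry signs $\delta_{a,b}\in\{+,-,?\}$. An absent link has sign $0$. *Predecessor* and *successor* refer to single links. Synergies do not enter the update of influences, and I do not consider them.

Sign addition $\oplus$ has identity $0$, satisfies $\delta\oplus\delta=\delta$, and gives $?$ in all other cases. Sign multiplication $\otimes$ is the usual product, with $?\otimes0=0$ and $?\otimes\delta={?}$ otherwise. Write $\delta\sqsubseteq\delta'$, meaning that $\delta$ is at least as strong as $\delta'$, if $\delta\oplus\delta'=\delta'$.

A node $c$ with at most one successor may be *reduced*. It is deleted, and if it has a successor $d$, then for every other node $a$,

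$$\delta'_{a,d}=\delta_{a,d}\oplus(\delta_{a,c}\otimes\delta_{c,d}).\tag{1}$$

A link $c\to d$ may be *reversed* if it is the only directed path from $c$ to $d$. Links into $d$ are updated by (1), and

$$\delta'_{d,c}=\delta_{c,d},\qquad \delta'_{a,c}=\delta_{a,c}\oplus(\delta_{a,d}\otimes{?}).\tag{2}$$

Carter [2] showed that the first rule in (2) is unsound for non-binary variables under stochastic dominance. The theorems below concern the rules themselves and do not depend on their interpretation.

A *query* $(j,K)$ consists of a target $j$ and a set $K$ of other nodes. Put $T=K\cup\{j\}$ and call the nodes outside $T$ *hidden*. A *transformation* is a sequence of reversals, and of reductions of hidden nodes, after which all predecessors of $j$ are in $K$ and no directed path leads from $j$ to $K$. For each $k\in K$ it *returns* the final sign $\delta_{k,j}$. A network is *reduced* if every hidden node has at least two successors.

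## 3 Example: A Deadlock

Let $K=\{k,w,z\}$, and take the positive links

$$j\to y\to k,\qquad j\to k,\qquad y\to z,\qquad k\to w.$$

Reversing $y\to z$, reducing $y$, and then reversing $j\to z$ and $j\to k$ returns $+$ for $k$.

Now add a link $w\to z$. For binary variables with positive probabilities, the influence of $k$ on $j$ given $w$ and $z$ is still positive. Indeed, up to factors involving only one of $j$ and $k$, their conditional distribution is $\sum_y q(y|j)\Pr(k|j,y)$, where $q(y|j)\propto\Pr(y|j)\Pr(z|y,w)$ is stochastically increasing in $j$. Their odds ratio is therefore at least one.

However, the path $y\to k\to w\to z$ now forbids the first reversal. The node $z$ has to move ahead of $k$ before $y$ can be removed safely, and $y$ has to be removed before anything can move safely past $k$. Theorem 4.1 shows that every transformation returns $?$.

## 4 Unavoidable Information Loss

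Fix $k\in K$ and put $Z=K-\{k\}$. The following notions are relative to $k$. The first is a directed form of the factor graph [6], with the variables in $Z$ held fixed.

**Definition 1 (split graph)** *The split graph $F$ has a vertex $\hat v$ for every node $v$, and a vertex $v$ for every $v\notin Z$. Its edges are $\hat v\to v$ for $v\notin Z$, and $u\to\hat v$ for each link $u\to v$ with $u\notin Z$.*

Paths and cycles in $F$ are simple, and ignore direction unless called directed. A *collider* of a path or cycle is a vertex entered by both of its edges on that path or cycle. Only hatted vertices can be colliders.

**Definition 2 (routes)** *A* route *is a path from $j$ to $k$ in $F$. A* free path *is a route without colliders. The* path sign *$\sigma_k(G)$ is the $\oplus$-sum, over all free paths, of the product of their link signs. The empty sum is $0$.*

Read in $G$, these are Wellman's free paths. Each consists of two directed *arms*, one possibly trivial, that lead from a *pivot* to $j$ and to $k$ and avoid $Z$.

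**Definition 3 (obstructions)** *A network has*

1. rival pivots *if there are two free paths, neither containing the pivot of the other;*
2. *a* collision *if some route has a collider;*
3. *a* deadlock *if adding an arc $z\to t$ whenever $z\lhd t$ creates a directed cycle in the network. Here $z\lhd t$ means that $z\in Z$, $t\notin Z$, and $F$ has three paths from $\hat t$ to $j$, $k$ and $\hat z$ that share only $\hat t$.*

**Theorem 4.1** *Let $G$ be a QPN with $n$ nodes, $(j,K)$ a query, and $k\in K$. Let $R$ be any reduced network obtained from $G$ by reducing hidden nodes. Put*

$$\beta_k=\begin{cases}?&\text{if $R$ has rival pivots, a collision, or a deadlock,}\\ \sigma_k(G)&\text{otherwise.}\end{cases}$$

*Every transformation returns for $k$ a sign $\delta$ with $\beta_k\sqsubseteq\delta$. A transformation with $O(n^2)$ operations that returns $\beta_k$ can be computed in polynomial time.*

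The bounds from the path sign and from rival pivots are due to Wellman [12, Propositions 7.8 and 7.10], as is the method of following a free path through successive operations. Collisions replace his Proposition 7.9, which is incorrect as printed: applied to $j\to y\to z$ and $k\leftarrow y\to z$, it would make the first network of Section 3 ambiguous. The deadlock condition and the converse are new.

None of the obstructions can be omitted. With all links positive, two hidden common predecessors of $j$ and $k$ give only rival pivots. The links $j\to k$ and $j\to z\leftarrow k$ give only a collision. The second network of Section 3 has only a deadlock, $k\to w\to z\lhd k$.

## 5 Minimizing Ambiguity

Call a transformation *ambiguity-minimizing* if it returns $\beta_k$ for every $k\in K$.

### 5.1 When One Sequence Suffices

Theorem 4.1 supplies such a transformation when $|K|=1$. The other special case raised in [12] also has a positive answer.

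**Theorem 5.1** *If $G$ is singly connected, that is, its underlying undirected graph is a forest, then every query has an ambiguity-minimizing transformation, computable in polynomial time.*

### 5.2 Conflicts Between Variables

In general, protecting one sign can force the loss of another, and the pattern of conflicts can be arbitrary.

**Theorem 5.2** *Let $H$ be a graph on $\{1,\dots,m\}$ without isolated vertices. There is a QPN with $4m+1$ nodes and only positive links, and a query with $|K|=3m$ and $k_1,\dots,k_m\in K$, such that:*

1. *$\beta_{k_i}=+$ for every $i$, and $\beta_k={?}$ for all other $k\in K$;*
2. *for $I\subseteq\{1,\dots,m\}$, some transformation returns $+$ for all $k_i$ with $i\in I$ iff $I$ is independent in $H$.*

A single edge gives a nine-node network with no ambiguity-minimizing transformation. A complete graph gives $m$ derivable definite signs, of which any one transformation finds at most one.

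## 6 Algorithmic Complexity

By Theorem 4.1, the strongest influences on $j$ found by all transformations together can be computed in polynomial time, using $|K|$ transformations. Insisting on one transformation makes the problem hard.

**Theorem 6.1** *Deciding whether a query has an ambiguity-minimizing transformation is NP-hard, even if all links are positive. Unless P = NP, no polynomial algorithm finds such a transformation whenever one exists.*

Approximation is also hard. For every $\varepsilon>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within $m^{1-\varepsilon}$ [13]. Adding a vertex adjacent to all others removes isolated vertices without changing that number. Theorem 5.2 therefore gives the following.

**Corollary 6.2** *For every $\varepsilon>0$, it is NP-hard to approximate within $|K|^{1-\varepsilon}$ the largest number of unambiguous signs returned by one transformation.*

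## 7 Summary

Beyond the path sign, exactly three obstructions limit what reversals and reductions can derive about an influence. Each influence can be optimized efficiently, but different influences may require different sequences. I have not treated synergies, nor shown that the decision problem of Theorem 6.1 is in NP. The criterion concerns derivability by the two operations, which, as Section 3 shows, falls short of probabilistic entailment.

## A Proofs

I use standard facts on blocks and the fan form of Menger's theorem [3]: if $v\notin X$, then either two paths from $v$ to $X$ share only $v$, or one vertex other than $v$ meets all such paths. This holds for directed and for undirected paths. Throughout, $G'$ is the network after one operation on $G$.

### A.1 Obstructions Persist

A transformation may pass through networks that are not reduced, so we first extend the obstructions to these. Call a node *forked* if it is in $T$ or has two directed paths to $T$ that share only their start.

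**Lemma A.1**

*(a) A node with two nontrivial directed paths to forked nodes, sharing only their start, is forked.*

*(b) A hidden node with at most one successor is not forked, and reducing it does not change which other nodes are forked. In a reduced network every node is forked.*

*(c) When $c\to d$ is reversed, forked nodes other than $c$ stay forked. Suppose $c$ is forked in $G$. If it is not forked in $G'$, then in $G'$ it still has a directed path to $T$, and $d$ and all predecessors of $d$ are forked. In any case, $d$ is forked in $G'$ if it has a directed path to $T$ in $G$.*

PROOF (a) Suppose $w\ne v$ meets every directed path from $v$ to $T$. One of the two given paths misses $w$. Its end is forked, so it has a path to $T$ missing $w$, a contradiction.

(b) When $c$ is reduced into $d$, directed paths correspond by deleting or inserting $c$ before $d$. Of two paths sharing only their start, at most one enters $d$, so disjointness is preserved. The last assertion follows from (a) in reverse topological order.

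(c) A path through $a\to c\to d$ can use $a\to d$ instead, which gives the first assertion. If $c$ ceases to be forked, one of its two paths began with $c\to d$. Then $c$ and $d$ have disjoint paths to $T$ in $G'$. Since $d\to c$ and every predecessor of $d$ is now a predecessor of $c$, the second assertion follows. If $c$ stays forked and $d$ is hidden, apply (a) to $d\to c$ and the path from $d$ to $T$. □

A path in $F$ between forked nodes is *supported* if each of its colliders starts a directed path, its *stem*, that ends at some $\hat e$ with $e$ forked. Stems may be trivial. They must be pairwise disjoint and meet the path only at their starts. In a reduced network every collision is supported. Call $G$ *blocked for $k$* if it has $\sigma_k(G)={?}$, rival pivots, or a supported collision.

Let $N$ be a free path and $m$ a node of $N$ other than its pivot. Call the nodes outside $N\cup Z$ *outer*. A *leg* is a nontrivial directed path in $G$ whose nodes, except possibly the last, are outer. Form a bipartite graph that joins an outer node $u$ to $w\in Z\cup\{m\}$ when there is a leg from $u$ to $w$. A node $z\in Z$ is *tied to $m$ along $N$* if this graph connects $z$ to $m$. We regard the tie as an arc from $z$ to $m$.

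For $S\subseteq K$, call $G$ *$S$-bad* if it is blocked for some $k\in S$, or if its links and the ties for all $k\in S$ together contain a directed cycle.

**Lemma A.2** *If $F$ has a cycle with at least two colliders, and disjoint paths from $j$ and $k$ to that cycle, then there is a collision or there are rival pivots.*

PROOF Stop the paths where they first meet the cycle. The two arcs between these vertices give two routes. If neither route has a collider, the two meeting vertices are the colliders of the cycle. Each arc then contains the pivot of its route in its interior, so the pivots are rivals. □

**Lemma A.3** *Let $G'$ result from reducing a hidden node $c$.*

*(a) Supported paths of $G$ that are disjoint, stems included, yield such paths in $G'$ with the same ends.*

*(b) $\sigma_k(G')=\sigma_k(G)$. If $G'$ is blocked for $k$, or is $S$-bad, then so is $G$.*

PROOF (a) The node $c$ is not forked and has at most one outgoing edge. If the paths and stems contain $c$ or $\hat c$, they therefore contain $\hat c\to c\to\hat d$, where $d$ is the successor of $c$. Contract this segment to $\hat d$.

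(b) The case where $c$ has no successor is immediate. Otherwise, a free path of $G'$ uses at most one link into $d$. By (1), its sign is the sum of the signs of its lifts to $G$, with or without $c$ inserted before $d$. Every free path of $G$ is such a lift. Lifting changes no pivot and adds only $c$, so it also preserves rival pivots.

To lift a supported collision, redirect to $\hat c$ those of its edges into $\hat d$ that are absent in $G$. If there are any, add $\hat c\to c\to\hat d$. If there are two, $\hat c$ becomes the collider and the added segment begins its stem.

Links and legs of $G'$ lift to directed paths. A tie from $z$ to $m$ thus lifts to a tie, unless both the free path and the leg into $m$ need $c$. In that case $m=d$, and $z$ is tied to $c$, which has a link to $m$. So directed cycles lift as well. □

**Lemma A.4** *For every operation, $\sigma_k(G)\sqsubseteq\sigma_k(G')$. If $G$ is $S$-bad, so is $G'$.*

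PROOF A reduction amounts to at most one reversal followed by deletion of a hidden node without successors [12, Proposition 7.4]. Such a node belongs to none of our structures. So consider the reversal of $c\to d$. Every other link survives, with the same or a weaker sign.

**Free paths.** A free path $N$ not using $c\to d$ survives. If $N$ uses $a\to c\to d$, replace this by $a\to d$. If $N$ uses $c\to d$ and has pivot $c$, it survives with pivot $d$. In each case the sign of the image is no stronger, which proves the first assertion.

In the last case we note one more fact.

(†) If $d$ has a predecessor $x\notin Z$ other than $c$, then $\sigma_k(G')={?}$.

Indeed, $x\notin N$, since otherwise there would be a second directed path from $c$ to $d$. Replacing $c\to d$ by $c\leftarrow x\to d$ gives a free path of $G'$, and $\delta'_{x,c}={?}$.

**Rival pivots.** The images of two rival paths $N_1,N_2$ are rivals, unless the pivot of one, say $N_1$, moves from $c$ to a node $d\in N_2$. Since $d\in N_1$, it is not the pivot of $N_2$. So $N_2$ contains a link $x\to d$ with $x\ne c$, and (†) applies.

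**Supported collisions.** Let $W$ be the union of the route and its stems.

*Case 1: $W$ contains $\hat c\to c\to\hat d$.* Contract this segment to $\hat d$. No stem ended at $\hat c$, so the result is supported by Lemma A.1(c).

*Case 2: $W$ contains $c\to\hat d$ but not $\hat c\to c$.* This edge lies on the route. Let $x$ be the other neighbor of $\hat d$ on the route, either $d$ or a predecessor of $d$. Replace the segment $c,\hat d,x$ by $c\leftarrow\hat c\leftarrow x$.

If $\hat c$ was not in $W$, discard any stem at $\hat d$. If $\hat c$ was in $W$, it ended a stem, and we redirect the old edges entering it to $\hat d$. When $\hat d$ was a collider, continue this stem by the old stem of $\hat d$. When it was not, $W$ leads from $x=d$ by a directed path to a forked node, so $d$ is forked in $G'$ by Lemma A.1(c).

The result is a supported route. It has a collider unless $\hat d$ was the only one. In that event it is a free path containing the link $x\to c$, of sign $?$.

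*Case 3: $W$ does not contain $c\to\hat d$.* Then $W$ survives. It remains supported unless a stem ends at $\hat c$ and $c$ is no longer forked. In that event $d$ and all predecessors of $c$ are forked in $G'$. If the stem is nontrivial, shorten it by two edges.

Otherwise the route contains $a\to\hat c\leftarrow b$. Deleting $\hat c$ leaves disjoint supported paths joining $\{j,k\}$ to $\{a,b\}$. Reduce $G'$ fully, obtaining $R'$. By Lemma A.3(a), such paths exist in $R'$. Let $e$ be the first forked node on a directed path from $c$ to $T$ in $G'$. Then $e\ne d$, and in $R'$ both $a$ and $b$ are predecessors of both $d$ and $e$. Lemma A.2, applied to the cycle $a,\hat d,b,\hat e$, shows that $R'$ is blocked. By Lemma A.3(b), so is $G'$.

**Ties.** We may now assume that $G'$ is blocked for no $k\in S$. We first show that a tie from $z$ to $m$ along $N$ yields a directed path of links and ties from $z$ to $m$ in $G'$. Take a shortest connection $m,u_1,z_1,\dots,u_r,z_r=z$ in the bipartite graph, with a leg for each edge. Outer nodes stay outer. Every leg survives, skipping $c$ if necessary, unless it begins with $c\to d$.

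Suppose $c$ is not outer. The tie survives unless $N$ uses $c\to d$ and either $m=c$, or $m=d$ and $c$ is the pivot. The latter is excluded by (†), applied to the last link of the leg into $m$. In the former case, redirect that link to $d$. Then $z$ is tied to $d$, and $d\to c$.

Suppose $c$ is outer. Then $N$ is unchanged, and we may assume that a chosen leg begins with $c\to d$. There are three possibilities.

- *$d$ is outer.* In $G'$, $d$ has a leg to every member of $Z\cup\{m\}$ to which $c$ had one. Replace $c$ by $d$ in the connection.
- *$d=m$.* Then $c=u_1$. Replace the segment $x\to\hat m\to m$ of $N$ by $x\to\hat c\leftarrow m$, and use the leg from $c$ to $z_1$ as a stem. This supported collision contradicts our assumption.
- *$d\in Z$.* Let $w$ be the other neighbor of $c$ in the connection. If $d$ also has another neighbor $u$, the surviving leg from $u$ to $d$ can be redirected to $c$ and continued to $w$, restoring the connection. Otherwise $d=z$. Then $G'$ has a directed path from $z$ through $c$ to $w$, and $w$ equals $m$ or is tied to it.

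Now take a directed cycle of links and ties in $G$. It yields a closed directed walk in $G'$, except possibly at the link $c\to d$. If the preceding step is a link $a\to c$, use $a\to d$. If it is a tie along a free path using $c\to d$, we have just obtained a tie to $d$.

It remains to treat a preceding tie to $c$ along a free path $N$ that does not use $c\to d$. Let $a\to c$ be the link of $N$ into $c$, and $u\to c$ the last link of a leg. From $d$ the cycle follows a directed path $P$ of $G$ to the tail of the next tie, which lies in $K\subseteq N\cup Z$. Let $w$ be the first node of $P$ in $N\cup Z$. All nodes of $P$ are descendants of $c$ in $G$, so $u\notin P$ and one of the following holds.

- *$w\in Z$.* Replace $a\to\hat c$ in $N$ by $a\to\hat d\leftarrow u\to\hat c$, with a stem along $P$ to $\hat w$. This is a supported collision in $G'$.
- *$w$ lies on the arm of $N$ not containing $c$.* In $G'$, each of $a$ and $u$ is the pivot of a free path with one arm through $c$ and the other through $d$ and $w$. These are rival pivots.
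- *$w$ follows $c$ on its arm.* The cycle can follow $N$ from $c$ to $w$ and then rejoin $P$.

The first two cases are excluded by assumption, so $G'$ has a directed cycle of links and ties. □

**Lemma A.5** *Every transformation returns for $k$ a sign $\delta$ with $\sigma_k(G)\sqsubseteq\delta$. If $G$ is $S$-bad, it returns $?$ for some $k\in S$.*

PROOF Reduce the final network fully. This changes no link into $j$. Every remaining node has a directed path to $T$, so $j$ has no successor. The only possible route is now $k\to\hat j\to j$. Hence $\sigma_k=\delta_{k,j}$, and there are no rival pivots, collisions or ties. Apply Lemma A.4. □

### A.2 The Core

Suppose a route exists. Add to $F$ a vertex $*$ with edges $j\to *\leftarrow k$. The *core* $B$ is the block containing $*$. It is 2-connected, and every vertex and edge of $B-*$ lies on a route. Each component $C$ of $F-B$ has at most one neighbor in $B$, its *anchor*.

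Call the core *simple* if each of its cycles has exactly one collider. Directed graphs with this cycle property were studied by Buhler et al. [1] in connection with streaming computation. In a simple core all routes are free, so every vertex has a directed path to $*$, and no $\hat z$ with $z\in Z$ belongs to $B$. Also, exactly one vertex has no incoming edge in $B$. Two such vertices would lie on a common cycle, which would have two colliders.

**Lemma A.6** *Let $R$ be reduced, with a route but with neither rival pivots nor a collision.*

*(a) The core is simple.*

*(b) Every unhatted vertex of a component $C$ of $F-B$ has a directed path within $C$ to some $\hat z$ with $z\in Z$.*

*(c) If $z\lhd t$, then $z$ is tied to $t$ or to an ancestor of $t$.*

PROOF (a) Every cycle has a collider, by acyclicity. A cycle through $*$ has no collider other than $*$. For any other cycle, a fan from $*$ provides the paths required by Lemma A.2.

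(b) Such a vertex is hidden and forked. Stop its two paths at their first nodes in $T$. One of them misses the anchor, so it stays in $C$ and ends in $Z$.

(c) The three paths form a free path $N$ through $\hat t$ and a path $Q$ from $\hat t$ to $\hat z$. Let $C$ be the component containing $\hat z$, and $x$ its anchor. The path $Q$ stays in $B$ until it reaches $x$.

Suppose $x\ne\hat t$. Take a fan of two paths in $B$ from $x$ to $N$. We may assume one ends at $\hat t$: if neither does, follow $Q$ from $\hat t$ until it first meets the fan, and reroute one path there. The fan forms a path $E$ from $\hat t$ through $x$ to another vertex $x'$ of $N$, and its first edge points into $\hat t$. If $x'$ were on the side of $\hat t$ containing $t$, substituting $E$ into $N$ would give a collision at $\hat t$. So $E$ and a segment of $N$ form a cycle with collider $\hat t$. By (a), $E$ has no interior collider, and $x$ has a directed path to $\hat t$.

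Let $Q'$ be a shortest path from $x$ through $C$ to $\hat z$. If $x=\hat w$ is hatted, then $w$ is $t$ or an ancestor of $t$, and we choose any free path through $\hat w$. If $x$ is unhatted, put $w=t$, keep $N$, and prefix $Q'$ with the part of $E$ from $\hat t$ to $x$.

In both cases we have a path from $\hat w$ to $\hat z$ that meets the chosen free path only at $\hat w$. Its end edges point toward its ends, and all its colliders lie in $C$. If $\hat v$ is such a collider and $v\notin Z$, then $v\neq x$ because $Q'$ is shortest, so $v\in C$. By (b), the directed segments of the path extend to legs that tie $z$ to $w$. □

### A.3 The Best Sign

Given a topological order $\prec$, *sinking* a node $y$ means reversing its links to its successors $d_1\prec\dots\prec d_r$ in that order. Each reversal is legal, and moving $y$ just after $d_i$ keeps the order topological. *Eliminating* a hidden node means sinking it and deleting it. This preserves the order of the other nodes.

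Only links into $y$ and the $d_i$ change. By (1) and (2), for $a\ne y$ the new sign of $a\to d_i$ is

$$\delta_{a,d_i}\oplus(\gamma_i(a)\otimes\delta_{y,d_i}),\tag{3}$$

where, in terms of the network before sinking,

$$\gamma_i(a)=\begin{cases}?&\text{if $a$ is a predecessor of some $d_h$ with $h<i$,}\\ \delta_{y,a}&\text{otherwise, if $a=d_h$ with $h<i$,}\\ \delta_{a,y}&\text{otherwise.}\end{cases}$$

After sinking, the sign of $a\to y$ is $\gamma_{r+1}(a)$.

**Proof of Theorem 4.1.** If $R$ has an obstruction, it is $\{k\}$-bad, either directly or by Lemma A.6(c). Then so is $G$, by Lemma A.3. Lemma A.5 now gives the bound on all transformations.

Eliminating all hidden nodes and then sinking $j$ is always a transformation. Call it the *default*. A reduction, or the reversal of a link whose tail is outside $K$, adds edges only within a component of $F$. So if $R$ has no route, the default applied to $R$ returns $0=\sigma_k(G)$.

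Now let $R$ have a route and no obstruction. Choose a topological order $\prec$ in which $z\prec t$ whenever $z\lhd t$. We proceed in three phases.

**Phase 1: eliminate the hidden nodes outside the core.** Fix a component $C$ of $F-B$, with anchor $x$ if it has one. If $x=\hat t$, then every $\hat z\in C$ with $z\in Z$ has $z\lhd t$. By Lemma A.6(b), every node $v$ with $\hat v\in C$ therefore precedes $t$. So whenever $t$ is a successor of a hidden node in $C$, it is the last one.

It follows inductively from (3) that eliminating the hidden nodes of $C$ creates or alters only edges with both ends in $C\cup\{x\}$. The core and its signs are unchanged. After all components are treated, the following hold.

- (i) The core is simple, contains all nodes outside $Z$ and all links between them, and has path sign $\sigma_k(G)$.
- (ii) Each $z\in Z$ has at most one predecessor outside $Z$.
- (iii) If $z\lhd t$ in the current network, then $z\prec t$.

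For (ii), the only possible predecessor is the anchor. For (iii), an edge from the anchor to $\hat z$ can be replaced by a path through the original component, so $z\lhd t$ already held in $R$.

**Phase 2: shrink the core to one free path.** Each step is a series reduction, possibly followed by a parallel one, as for series-parallel networks [5]. Let $t$ be the first node outside $Z$ with two or more predecessors outside $Z$. Order $B$ by placing $\hat v$ just before $v$, and $*$ last. The vertices before $\hat t$ induce a tree $X$, since all but one have exactly one incoming edge in $B$. Let $Y$ be the smallest subtree containing the in-neighbors of $\hat t$. It has at least two leaves, and all its leaves are in-neighbors of $\hat t$.

Some leaf of $Y$ has degree two in $B$. Otherwise, take two leaves. From each, follow an edge that is neither in $Y$ nor directed to $\hat t$, and continue without backtracking until leaving $X$. These two paths are disjoint within $X$. They meet no further in-neighbor of $\hat t$, so they leave $X$ along edges directed to vertices after $\hat t$. Continue both by directed paths to $*$. Their earliest common vertex and $\hat t$ are two colliders of one cycle, a contradiction.

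Let $y$ be a leaf of degree two. It is not adjacent to $*$, so it is hidden. Among nodes outside $Z$, one of two situations holds:

- $y$ has a single predecessor $x$ and the single successor $t$;
- $y$ has no predecessor and two successors $x\prec t$, and is the only predecessor of $x$.

Every successor $z\in Z$ of $y$ precedes $t$. To see this, take a route through $y\to\hat t$. On one side it is directed away from $\hat t$ and misses $X$. On the other side, its last vertex in $Y$ is not $y$. Join that vertex to $\hat t$ through $Y-y$ instead. The new route avoids $y$, and together with $\hat t\leftarrow y\to\hat z$ it shows that $z\lhd t$. Now (iii) applies.

Eliminate $y$. Its last successor is $t$, so by (ii) and (3), the only change among nodes outside $Z$ is that the two links at $y$ are replaced by $x\to t$. The product of their signs is added to $\delta_{x,t}$. Cycles of the new core correspond to old cycles with the same colliders, and the path sign is unchanged by distributivity. Thus (i) holds. A former successor $z\in Z$ of $y$ now has no predecessor outside $Z$ except possibly $x$, so (ii) holds.

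For (iii), suppose $z\lhd t'$ in the new network. Then $t'$ has two predecessors outside $Z$, so $t\preceq t'$. If $z$ was a successor of $y$, then $z\prec t$ and we are done. Otherwise the three paths lift to the old network, where (iii) held.

Repeat until no such $t$ remains. Then $B-*$ is a tree whose only possible leaves are $j$ and $k$, so it is a single free path.

**Phase 3: direct the path toward $j$.** Whenever a node $v\notin Z$ immediately precedes some $z\in Z$ in the order, exchange them, reversing $v\to z$ if that link exists. By (ii), this changes no link of the free path. It also preserves (ii), because $v$ has at most one predecessor outside $Z$. Eventually $Z$ precedes all other nodes.

Now move the pivot to $k$, one reversal at a time. These reversals are legal and preserve the signs on the path. Finally, reduce the interior nodes of the path. The target has no successors, its predecessors lie in $K$, and $\delta_{k,j}=\sigma_k(G)$.

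**Complexity.** The construction uses $O(n^2)$ operations. Each relation $z\lhd t$ is one maximum-flow computation with unit vertex capacities, and the other steps are elementary graph computations. On an arbitrary input, attempt the construction, and use the default if it fails to give a transformation. It can fail only in the presence of an obstruction, and then every transformation returns $\beta_k={?}$. □

### A.4 One Transformation for All Variables

**Proof of Theorem 5.1.** Reductions preserve single connectivity, so let $G$ be reduced. We shall reverse only links whose tails lie outside $K$. As noted above, this returns $0$ for every $k$ without a route. Any other $k$ has exactly one route. If that route has a collider or a link of sign $?$, then $\beta_k={?}$. Call the remaining $k$ *good*.

Root the tree containing $j$ at $j$, and let $G_v$ be the original subtree rooted at $v$. Define two procedures.

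- *Absorb$(v)$.* For each hidden predecessor $u$ of $v$ in $G_v$, perform Absorb$(u)$ and Release$(u)$, and reduce $u$ into $v$.
- *Release$(v)$,* for $v\notin K$. Treat in turn each original successor $d$ of $v$ in $G_v$. If $\delta_{v,d}={?}$, eliminate all hidden nodes of $G_d$, then reverse the links from $v$ into $G_d$ in topological order. Otherwise perform Absorb$(d)$ and reverse $v\to d$. If $d$ is hidden, then also perform Release$(d)$ and reduce $d$ into $v$.

We claim inductively that these procedures change only links into $G_v$, preserve the signs of existing links from $K$ to $v$, and add only members of $K$ as predecessors of $v$. Absorb removes the hidden predecessors of $v$ in $G_v$, and Release removes its successors there. Each good $k$ in a treated subtree acquires a link to $v$ carrying the sign product along its path.

For Absorb, this follows from (1) and the induction hypothesis. For Release, just before the links from $v$ into $G_d$ are reversed, they are the only links entering $G_d$. The reversals are therefore legal and do not alter existing links from $K$ to $v$. If $\delta_{v,d}={?}$, no node of $G_d$ is good. Otherwise put $\delta=\delta_{v,d}$. Reducing a hidden $d$ changes the sign from an earlier predecessor $p$ of $v$ to

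$$\delta_{p,v}\oplus(\delta_{p,v}\otimes\delta\otimes\delta)=\delta_{p,v}.$$

A good node of $G_d$ is either $d$ itself or lies beyond a successor of a hidden $d$. It receives the right sign from the reversal in the first case, and from Release$(d)$ and (1) in the second.

Hence Absorb$(j)$ followed by Release$(j)$ is an ambiguity-minimizing transformation. Each procedure is called at most once per node. □

**Proof of Theorem 5.2.** For each $i$, take a hidden node $y_i$, nodes $k_i,w_i,z_i\in K$, and links

$$j\to y_i\to k_i,\qquad j\to k_i,\qquad y_i\to z_i,\qquad k_i\to w_i.$$

For each edge $\{i,l\}$ of $H$, add $w_i\to z_l$ and $w_l\to z_i$. All links are positive, and the network is reduced. The paths $j\to k_i\leftarrow y_i\to z_i$ and $j\to y_l\to z_l\leftarrow w_i$ give collisions for $z_i$ and $w_i$. Also, $\sigma_{k_i}=+$.

For $k_i$, the node $z_i$ is tied to $k_i$ along $j\to k_i$, through $y_i$. If $i$ and $l$ are adjacent, then $k_i,w_i,z_l,k_l,w_l,z_i$ is a directed cycle of links and ties. By Lemma A.5, no transformation returns $+$ for both $k_i$ and $k_l$.

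Conversely, let $I$ be independent. After $j$ and the $y_i$, order the nodes in four groups:

1. $k_i,w_i$ for $i\notin I$;
2. $z_i$ for $i\in I$;
3. $k_i,w_i$ for $i\in I$;
4. $z_i$ for $i\notin I$.

This order is topological. Eliminate every $y_i$. For $i\in I$, equation (3) shows that $j\to k_i$ stays positive. The only successor of $k_i$ is still $w_i$, which is not a successor of $j$. Sinking $j$ therefore returns $+$ for $k_i$. Taking $I=\{i\}$ shows that $\beta_{k_i}=+$. □

**Proof of Theorem 6.1.** We reduce from 3SAT, assuming without loss of generality that every variable occurs with both signs. Form a digraph $D$ with a pair of vertices $t_o,f_o$ for each occurrence $o$ of a literal. Join $t_o$ and $t_{o'}$ in both directions when the literals are complementary, and put a directed triangle on the three vertices $f_o$ of each clause. A *selection* contains one vertex from each pair. The formula is satisfiable iff some selection induces an acyclic subgraph. Write $\bar v$ for the partner of $v$.

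For each vertex $v$, take a hidden node $y_v$ and nodes $a_v,b_v,b'_v,w_v\in K$. Call $a_v,b_v,b'_v$ the *marks* of $v$. The links, all positive, are:

- from $y_v$ to $j$ and to the three marks of $v$;
- from $b_v$ and $b'_v$ to $w_v$;
- one link, in either direction, between $y_v$ and $y_{\bar v}$;
- $w_{\bar v}\to a_u$ for each arc $(v,u)$ of $D$.

This network is reduced. Every vertex of $D$ has an outgoing arc, so every $w_{\bar v}$ has a collision $w_{\bar v}\to a_u\leftarrow y_u\to j$. A mark of $v$ has two routes. Both are free, and both contain $y_v$, the pivot of one of them. The only hatted vertex with three or more neighbors is $\hat j$, and $j$ has no successors, so there is no deadlock. By Theorem 4.1, a transformation is ambiguity-minimizing iff it returns $+$ for all marks.

**From a selection to a transformation.** Let $A$ be an acyclic selection. For $v\in A$, direct the link of its pair as $y_v\to y_{\bar v}$. A reversal needed for this changes nothing else. Use the following topological order:

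1. $y_v,b_v,b'_v,w_v$ for each $v\in A$;
2. $a_v,y_{\bar v},b_{\bar v},b'_{\bar v},w_{\bar v}$ for each $v\in A$, taking $A$ in topological order;
3. all $a_{\bar v}$ with $v\in A$, and then $j$.

Pair by pair, eliminate $y_v$ and then $y_{\bar v}$. In each elimination $j$ is the last successor, and the other successors have no predecessors except the eliminated node and nodes $w_u$. By (3), the first elimination gives positive links from the marks of $v$ to $y_{\bar v}$ and $j$, and keeps $y_{\bar v}\to j$ positive. The second leaves positive links from all six marks to $j$. Other pairs do not affect these links.

**From a transformation to a selection.** Suppose a transformation returns $+$ for all marks. By Lemma A.5, no intermediate network has a supported collision for a mark. Note that adjacent nodes stay adjacent as long as both exist.

Call a pair *pending* until the first reversal of one of

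$$y_v\to j,\qquad y_v\to a_v,\qquad y_{\bar v}\to j,\qquad y_{\bar v}\to a_{\bar v}.$$

Neither hidden node can be reduced earlier, so this step must occur. Name the pair so that $y_v\to y_{\bar v}$ just before the step, and select $v$. Write $b,b'$ for $b_{\bar v},b'_{\bar v}$.

At that moment $b$ and $b'$ are successors of $y_{\bar v}$. Otherwise, say, $b\to y_{\bar v}\leftarrow y_v\to j$ would be a collision at a forked node. They are also nonadjacent, since otherwise, say, $b'\to b\leftarrow y_{\bar v}\to j$ would be such a collision. Consequently, while the pair is pending, no link from $b$ or $b'$ to a common successor is reversed, for that would make them adjacent.

The link reversed at the step is not $y_v\to j$, which is ineligible. Nor is it $y_{\bar v}\to j$ or $y_{\bar v}\to a_{\bar v}$. These would create the collisions

$$j\to y_{\bar v}\leftarrow y_v\to a_v\qquad\text{and}\qquad a_{\bar v}\to y_{\bar v}\leftarrow y_v\to j,$$

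respectively, with $y_{\bar v}$ forked through $b$ and $b'$. So the link is $y_v\to a_v$, and afterward there is a directed path

$$a_v\to y_v\to y_{\bar v}\to b.\tag{4}$$

While the pair is pending, add a *virtual arc* from $a_v$ to every common successor of $b$ and $b'$. Initially this is the arc from $a_v$ to $w_{\bar v}$. If the selection contains a cycle of $D$, the initial links and virtual arcs therefore contain a closed directed walk.

Every operation preserves the existence of such a walk. By the observation above, virtual arcs persist unless their head is reduced. If the walk uses a link $c\to d$ that is reversed, or whose tail is reduced, it can skip $c$: since $d$ inherits the predecessors of $c$, it inherits the preceding link or virtual arc. When a pair ceases to be pending, (4) replaces each of its virtual arcs by a directed path.

At the end no virtual arcs remain, so the walk contradicts acyclicity. The selection is therefore acyclic, and the reduction is complete. For the last assertion of the theorem, a proposed transformation can be executed and its answers checked in polynomial time, so an algorithm that finds one would decide satisfiability. □

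## References

[1] Jeremy D. Buhler, Kunal Agrawal, Peng Li, and Roger D. Chamberlain. Efficient deadlock avoidance for streaming computation with filtering. In *Proceedings of the ACM Symposium on Principles and Practice of Parallel Programming*, 2012.

[2] Jack Storror Carter. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344, 2022.

[3] Reinhard Diestel. *Graph Theory*. Springer, fifth edition, 2017.

[4] Marek J. Druzdzel and Max Henrion. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of the Eleventh National Conference on Artificial Intelligence*, pages 548–553, 1993.

[5] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10:303–318, 1965.

[6] Frank R. Kschischang, Brendan J. Frey, and Hans-Andrea Loeliger. Factor graphs and the sum-product algorithm. *IEEE Transactions on Information Theory*, 47:498–519, 2001.

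[7] Jose M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011.

[8] Silja Renooij, Linda C. van der Gaag, and Simon Parsons. Propagation of multiple observations in QPNs revisited. In *Proceedings of the Fifteenth European Conference on Artificial Intelligence*, pages 665–669, 2002.

[9] Ross D. Shachter. Probabilistic inference and influence diagrams. *Operations Research*, 36:589–604, 1988.

[10] Frank van Kouwen, Silja Renooij, and Paul Schot. Inference in qualitative probabilistic networks revisited. *International Journal of Approximate Reasoning*, 50:708–720, 2009.

[11] Michael P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

[12] Michael P. Wellman. Graphical inference in qualitative probabilistic networks. *Networks*, 20:687–701, 1990. Statements are cited from the extended version, Technical Report WRDC-TR-90-6002.

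[13] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
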